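# Finite-Sample Valid and Sharp Minimax Tests of Independent Component Models against Sobolev Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct two affine-invariant tests of the hypothesis that a random vector of fixed dimension $p\ge2$ is an unknown invertible linear mixture of independent components. Both have level at most $\alpha$ at every sample size and are exponentially consistent against every distribution outside the model. These two properties need no moment, density or identifiability condition. We then consider standardized densities with bounded joint and marginal densities, bounded third moments and Sobolev smoothness $s>0$, at $L_2$ distance of order $n^{-2s/(4s+p)}$ from the cone generated by the model. Near any null density of the same regularity, the Gaussian one included, the first test attains the exact asymptotic minimax power. Knowing the mixing matrix and all the source densities would not increase this power. The second test does not use $s$ and attains the exact adaptive detection boundary. Both tests involve a global search over matrices, whose computation we do not address.

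## 1 Introduction

### 1.1 Testing the independent component model

A random vector $X$ in $\mathbb R^p$, $p\ge2$, follows the *independent component model* (ICM) if
$$X=\mu+\Omega Z,$$
where $\Omega$ is invertible and the components of $Z$ are totally independent. Let $\mathcal H_0$ be the set of all such laws. For $A\in GL_p$, write $\varphi_A$ and $\varphi_{A,\ell}$ for the characteristic functions (CFs) of $AX$ and of its $\ell$th component. The law $P$ of $X$ belongs to $\mathcal H_0$ exactly when
$$D_A(t):=\varphi_A(t)-\prod_{\ell=1}^p\varphi_{A,\ell}(t_\ell)$$
vanishes identically for some $A$, called an *unmixing matrix*. We wish to test $\mathcal H_0$ at level $\alpha\in(0,1)$ from independent copies $X_1,\dots,X_n$ of $X$, where $n\ge2$ and $p$ is fixed.

Our starting point is the paper of Hallin, Meintanis and Nordhausen (2024), hereafter HMN. They estimate the unmixing matrix and reject for large values of a weighted $L_2$ norm of an empirical version of $D_A$. They prove consistency against each fixed alternative under which the estimator converges almost surely. This result involves an assumption on the estimator under the alternative, and it does not say how small a departure can be detected.

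HMN also state that permuting the estimated residuals componentwise gives an exact level. We do not use that statement. Whitened residuals are exactly uncorrelated in the sample, and componentwise permutations destroy this property, so the law of the residual array is not invariant under them.

Other tests on estimated residuals are due to Matteson and Tsay (2017) and Davis and Ng (2023). Martinoli et al. (2026) give the limit theory of the distance covariance estimator under identifiability. Moment restrictions implied by the model are tested by Amengual et al. (2022), by Schkoda and Drton (2025) and, in high dimension, by Liu et al. (2026).

Much more is known when the unmixing matrix is given. Minimax tests of independence go back to Ingster (1986) and Ermakov (1996). Rate-optimal kernel and permutation tests were obtained by Li and Yuan (2019), Berrett et al. (2021), Albert et al. (2022) and Kim et al. (2022). For an unknown matrix we are not aware of any minimax result against smooth alternatives, even for the rate.

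We prove the following.

1. Our tests are affine-invariant and have level at most $\alpha$ on all of $\mathcal H_0$, for every $n$ (Proposition 4.1). The rejection probability of the first test tends to $\alpha$ under every null law with a bounded density and finite third moments (Corollary 4.3).
2. They are exponentially consistent against every $P\notin\mathcal H_0$ (Proposition 5.1). No convergence assumption is needed.
3. Under boundedness and third-moment conditions, the first test has the exact local minimax power against Sobolev alternatives separated in $L_2$ from the cone generated by the model. This power is the same as for a *simple* null hypothesis (Theorem 5.2, our main result).
4. Under the same conditions, the second test attains the exact detection boundary when the smoothness is unknown (Theorem 5.3).

The weight function and the constant in item 3 are those found for simple hypotheses by Ermakov (1990, 1994). The cost of adaptation in item 4 is that of the Gaussian white noise model (Spokoiny, 1996; Ingster and Suslina, 2003). What is new is that these benchmarks can be reached for the ICM, whose null hypothesis contains $p$ arbitrary distributions and a matrix that need not be identified.

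We maximize a $p$-value over a confidence set, following Berger and Boos (1994). Independence tests were inverted over mixing matrices by Drautzburg and Wright (2023). Maximizing a $p$-value usually costs power. Here it costs nothing asymptotically, because with a radial weight the leading random term of the statistic is the same for all candidate matrices (Proposition 4.2).

### 1.2 The test statistics

Let $m$ be the smallest prime not less than $\max\{p,(\log n)^3\}$, and let $N=\lfloor n/m\rfloor$. Arrange the first $Nm$ observations in blocks $X_{b,j}$, with $1\le b\le N$ and $j\in\mathbb Z_m$. For $A\in GL_p$ with rows $a_\ell^\top$, and for $k\in\mathbb Z_m$, put
$$Y_{b,j,k}=\big(a_1^\top X_{b,j},\ a_2^\top X_{b,j+k},\ \dots,\ a_p^\top X_{b,j+(p-1)k}\big)^\top .$$
For $k=0$ this is $AX_{b,j}$. For $k\neq0$ its components come from different observations and are therefore independent. Define
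$$D_{b,k}(t)=\frac1m\sum_j e^{\imath t^\top Y_{b,j,k}}-\frac1{m(m-1)}\sum_{k'\ne k}\sum_j e^{\imath t^\top Y_{b,j,k'}} .\tag{1}$$
Then $\mathsf E D_{b,0}=D_A$ and $\sum_kD_{b,k}=0$.

Given $s,h>0$, let $w(t)=w_s(t)=(1-|t|^{2s})_+$ and
$$\langle u,v\rangle=(2\pi)^{-p}\int u(t)\overline{v(t)}\,w(ht)\,dt .$$
Functions satisfying $u(-t)=\overline{u(t)}$ and $\langle u,u\rangle<\infty$ form a real Hilbert space $\mathbb H$. For $\mathbf k\in\mathbb Z_m^N$, set
$$T_A(\mathbf k)=\frac1{N(N-1)}\sum_{b\ne b'}\langle D_{b,k_b},D_{b',k_{b'}}\rangle,\qquad 
\mathrm{pv}_{s,h}(A)=\frac{\#\{\mathbf k:T_A(\mathbf k)\ge T_A(\mathbf 0)\}}{m^N}.$$
If $N<2$, set $\mathrm{pv}_{s,h}=1$. The statistic $T_A(\mathbf 0)$ is an unbiased estimator of
$$\Delta(A)=\langle D_A,D_A\rangle,$$
which is the contrast of HMN for the weight $(2\pi)^{-p}w(ht)$.

### 1.3 Outline of the paper

Section 2 replaces the estimation of $\Omega$ by a confidence set. Section 3 studies the weight function. Section 4 defines the tests and treats their critical values. Section 5 establishes consistency and optimality, and Section 6 concludes. Two longer proofs are given in Appendices A and B.

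The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. Asymptotic inequalities are meant for large $n$. We write $\Phi$ for the standard normal distribution function and $z_a=\Phi^{-1}(1-a)$. With $\hat u(t)=\int e^{\imath t^\top x}u(x)dx$, the Sobolev space $H^s$ consists of the $u\in L_2$ such that
$$|u|_s^2:=(2\pi)^{-p}\int|t|^{2s}|\hat u(t)|^2dt<\infty .$$

## 2 Dealing with the unknown mixing matrix

### 2.1 A confidence set

Consider the contrast of Blum, Kiefer and Rosenblatt (1961) and its infimum over matrices:
$$\beta(A,P)=\sup_{z\in\mathbb R^p}\Big|P(AX\le z)-\prod_\ell P(a_\ell^\top X\le z_\ell)\Big|,\qquad \beta(P)=\inf_{A\in GL_p}\beta(A,P).$$
Let $\widehat P_n$ be the empirical law. Intersections of at most $p$ half-spaces form a Vapnik–Chervonenkis class. The maximal inequality for such classes and the bounded differences inequality give, for all $P$ and all $x>0$,
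$$\mathsf P\Big(\sup_A|\beta(A,\widehat P_n)-\beta(A,P)|>(p+1)(C_pn^{-1/2}+x)\Big)\le e^{-2nx^2}.\tag{2}$$

Let $q_n(a)$ be the $(1-a)$-quantile of $\beta(I,\widehat P_n)$ when $P$ is uniform on $[0,1]^p$. By (2), $q_n(a)\le C\sqrt{\log(1/a)/n}$ for $a\le1/2$. Define $\mathcal C_n(a)$ as the set of $A\in GL_p$ such that

- $\beta(A,\widehat P_n)\le q_n(a)$, and
- each component of $AX_1,\dots,AX_n$ has sample variance $0$ or $1$.

### 2.2 Distances to the model

**Lemma 2.1.** *Suppose that $\beta(A_r,P)\to0$ for some sequence $A_r\in GL_p$. Then $P\in\mathcal H_0$. If $P$ has a density and the $A_r$ have unit rows, every limit point of $(A_r)$ is invertible.*

**Proof.** After a translation, the affine hull of the support of $P$ is a linear space $E$. We may assume that its dimension $d$ is positive. Choose $d$ rows of $A_r$ that are linearly independent as forms on $E$, and scale them to unit norm on $E$. Along a subsequence they converge to unit forms $u_1,\dots,u_d$.

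Send the remaining coordinates of $z$ to $+\infty$ and pass to the limit at continuity points. This shows that $u_1(X),\dots,u_d(X)$ are independent. None of them is degenerate, by the definition of $E$. Hence no nontrivial linear combination of them vanishes, and the $u_\ell$ form a basis of the dual of $E$. Extend them to $\mathbb R^p$ and add $p-d$ independent forms that vanish on $E$. The result is an unmixing matrix.

When $d=p$, the argument applies to every convergent subsequence of $(A_r)$. $\square$

Call a function *factorized* if it has the form $g(x)=\prod_\ell g_\ell(a_\ell^\top x)$, with $A\in GL_p$ and real $g_\ell\in L_2(\mathbb R)$. For a density $f\in L_2$, let
$$d(f)=\inf\{\|f-g\|_2:\ g\text{ factorized}\}.$$
The factors may be replaced by their absolute values and approximated by integrable functions. So $d(f)$ is the distance from $f$ to the cone generated by the square-integrable ICM densities. The ratio $d(f)/\|f\|_2$ is the sine of the angle between $f$ and the model, and it is affine-invariant.

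Suppose that factorized functions $g_r$, written with unit-row matrices $A_r$, converge to $f$ in $L_2$. The ICM densities $g_r^2/\|g_r\|_2^2$ then converge in $L_1$ to $f^2/\|f\|_2^2$. Applying Lemma 2.1 to this last density shows that
$$f\text{ is factorized}\quad\text{and}\quad\sup_r\|A_r^{-1}\|<\infty .\tag{3}$$
In particular, $d(f)=0$ if and only if $f$ is an ICM density.

The optimality results concern the class $\mathcal R(M)$ of densities under which

- $\mathsf EX=0$, $\operatorname{Cov}X=I$ and $\mathsf E|X|^3\le M$, and
- the orthogonal projection of $X$ on each nonzero subspace, $\mathbb R^p$ included, has a density bounded by $M$.

The standardization is no restriction for affine-invariant tests.

Every bounded standardized ICM density with finite third moments lies in some $\mathcal R(M)$. Indeed, a $d$-dimensional projection has the form $OZ$, where $O$ has orthonormal rows and the $Z_\ell$ are independent with bounded densities. By the Cauchy–Binet formula, some $d\times d$ minor of $O$ has modulus at least $\binom pd^{-1/2}$. Conditioning on the other $p-d$ components bounds the density.

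## 3 Weight functions

### 3.1 The associated kernel

Our asymptotic statements use the following condition.

**Assumption 1.** The index $s=s_n$ stays in a compact interval $[s_0,s_1]\subset(0,\infty)$, and $h=h_n$ satisfies $n^{c}\le h^{-p}\le n^{2-c}$ for some $c>0$.

The weights $w_s$ are then uniformly Hölder continuous with exponent $\gamma=\min(1,2s_0)$. If $V_p$ denotes the volume of the unit ball,
$$\int w=\frac{2sV_p}{p+2s},\qquad\int w^2=\frac{4s}{p+4s}\int w,\qquad\int|t|^{2s}w=\frac p{p+4s}\int w.\tag{4}$$

Let $K(x)=(2\pi)^{-p}\int e^{\imath t^\top x}w(ht)dt$ and $e_y(t)=e^{\imath t^\top y}$, so that $\langle e_y,e_z\rangle=K(y-z)$. We have
$$\|K\|_\infty\le Ch^{-p},\qquad\|K\|_2^2=(2\pi h)^{-p}\int w^2,\qquad\int_{|x|>Rh}K^2\le Ch^{-p}R^{-2\gamma}.\tag{5}$$
For the last bound, Plancherel's identity gives $\int K(x)^2|e^{\imath v^\top x/h}-1|^2dx\le Ch^{-p}|v|^{2\gamma}$, and we average this over $v\sim\mathcal N(0,R^{-2}I)$.

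Thus $K^2/\|K\|_2^2$ is an approximate identity. Convergence in $L_2$ implies uniform convergence of autocorrelation functions, which are continuous. Therefore, if $u_n\to u$ in $L_2$,
$$\iint K(x-y)^2u_n(x)u_n(y)\,dx\,dy=(\|u\|_2^2+o(1))\|K\|_2^2.\tag{6}$$

### 3.2 Connection with the distance to the model

The contrast $\Delta(A)$ ignores high frequencies. The next lemma bounds the resulting loss with the constant needed for sharp results. It does not assume that the marginal densities are smooth.

**Lemma 3.1.** *Let Assumption 1 hold, and fix $f_0\in H^{s_1}$ and $L>0$. Let $f_n\in\mathcal R(M)$ satisfy $|f_n-f_0|_s\le L$. If $A_n^\top A_n\to I$ and $\Delta(A_n)=O(h^{2s})$ under $f_n$, then*
$$d(f_n)^2\le\Delta(A_n)+(L^2+o(1))h^{2s}.$$

**Proof.** Put $\varphi(t)=\hat f_n(A_n^\top t)$, $\varphi_0(t)=\hat f_0(A_n^\top t)$ and $W(t)=w(ht)$. Let $\varphi^\otimes=\prod_\ell\varphi_\ell$ be the product of the marginal CFs of $A_nX$. Norms in this proof are those of $L_2((2\pi)^{-p}dt)$. Write
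$$\varphi-W\varphi^\otimes=\big[W(\varphi-\varphi^\otimes)+(1-W)(\varphi-\varphi_0)\big]+(1-W)\varphi_0 .$$
We have $1-W=\min(1,|ht|^{2s})$. By convexity, the bracket has squared norm at most $\Delta(A_n)+(L^2+o(1))h^{2s}$. By dominated convergence, the last term has norm $o(h^s)$. Since $|\det A_n|\to1$, it remains to approximate $W\varphi^\otimes$ within $o(h^s)$ by the Fourier transform of a factorized function.

The hypotheses imply
$$\int W|ht|^{2s}|\varphi^\otimes|^2\le2\int W|\varphi-\varphi^\otimes|^2+2\int|ht|^{2s}|\varphi|^2\le Ch^{2s}.\tag{7}$$
Let $v(r)=(1-|hr|^{2s})_+$. Fix $\ell$ and consider the tube where $|t_{\ell'}|\le1/2$ for all $\ell'\ne\ell$. There $|\varphi_{\ell'}(t_{\ell'})|\ge1/2$, because the variances tend to one. Also $W(t)\ge v(t_\ell)-C_1h^\gamma$ for some $C_1$. Put $\tilde v=v\,1\{v\ge2C_1h^\gamma\}$. Restricting (7) to the tube gives
$$\int\tilde v(r)|hr|^{2s}|\varphi_\ell(r)|^2dr\le Ch^{2s}.\tag{8}$$
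Let $\widetilde W(t)=\prod_\ell\tilde v(t_\ell)$. The marginal densities are bounded, so $\int|\varphi_\ell|^2\le C$. Hence (7) also holds with $\widetilde W$ in place of $W$ on its left side.

Fix a small $\eta>0$. Let $G$ be the set where at most one of the numbers $|ht_\ell|$ exceeds $\eta$. On $G$ we have $|W-\widetilde W|\le C(\eta^\gamma+h^\gamma)$. For $|ht|\le1/2$ we also have $|W-\widetilde W|\le C|ht|^{2s}$ and $W\ge c$. Treating the cases $|ht|\le1/2$ and $|ht|>1/2$ separately yields
$$(W-\widetilde W)^2\le C(\eta^\gamma+h^\gamma)\,|ht|^{2s}(W+\widetilde W)\quad\text{on }G.$$

Outside $G$, the inequality $W(t)>0$ forces $|ht_\ell|^2\le1-\eta^2$ for every $\ell$. Hence $(W-\widetilde W)^2\le C_\eta\widetilde W$ there. Applying (8) to two coordinates gives $\int_{G^c}\widetilde W|\varphi^\otimes|^2\le C_\eta h^{4s}$. Altogether,
$$\|(W-\widetilde W)\varphi^\otimes\|^2\le C(\eta^\gamma+h^\gamma)h^{2s}+C_\eta h^{4s}.$$
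Since $\eta$ is arbitrary, the left side is $o(h^{2s})$. Finally, $\widetilde W\varphi^\otimes$ is the Fourier transform of a factorized function. $\square$

## 4 Critical values and validity

### 4.1 Finite-sample level

The first test, $\psi_{n,s,h}$, rejects $\mathcal H_0$ when
$$\mathrm{pv}_{s,h}(A)\le\alpha-\alpha/n\quad\text{for all }A\in\mathcal C_n(\alpha/n).$$
For the second test, let $r_n=\max\{1,\lceil\log\log n\rceil\}$. Let $\mathcal G_n$ be the grid of pairs $(s,h)=(i/r_n,e^{-j/r_n})$, for integers $1\le i\le r_n^2$ and $0\le j\le r_n\log n$. The test $\psi_n^*$ rejects when
$$\min_{(s,h)\in\mathcal G_n}\mathrm{pv}_{s,h}(A)\le\frac\alpha{2|\mathcal G_n|}\quad\text{for all }A\in\mathcal C_n(\alpha/2).$$
Each test rejects if its confidence set is empty. The acceptance regions are projections of Borel sets, hence universally measurable.

**Proposition 4.1.** *For all $n\ge2$ and $s,h>0$, both tests are affine-invariant and reject with probability at most $\alpha$ under every $P\in\mathcal H_0$.*

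**Proof.** Replacing $X_j$ by $BX_j+v$ replaces $\mathcal C_n(a)$ by $\mathcal C_n(a)B^{-1}$. For corresponding matrices, all the vectors $Y_{b,j,k}$ undergo a common shift, which leaves $T_A(\mathbf k)$ unchanged. This proves invariance.

Let $A_0$ be an unmixing matrix of $P$. Represent the entries of the array $(A_0X_j)_{j\le n}$ as quantile transforms of independent uniform variables. Then $\beta(A_0,\widehat P_n)$ is at most the same statistic computed from the uniform variables. Let $\widehat A$ be obtained by dividing each row of $A_0$ by the sample standard deviation of the corresponding component, whenever this is nonzero. It follows that $\mathsf P(\widehat A\notin\mathcal C_n(a))\le a$.

The group $\mathbb Z_m^N$ acts on the array by shifting column $\ell$ of block $b$ cyclically by $(\ell-1)k_b$. This action preserves the law of the array and its sample standard deviations. Moreover, $T_{\widehat A}(\mathbf k)$ is the value of $T_{\widehat A}(\mathbf 0)$ on the transformed array. Hence $\mathrm{pv}_{s,h}(\widehat A)$ is a randomization $p$-value, and $\mathsf P(\mathrm{pv}_{s,h}(\widehat A)\le a)\le a$ for all $a$. A union bound completes the proof. $\square$

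### 4.2 Asymptotic behavior, uniformly in the matrix

The next result is proved in Appendix A. Its essential feature is that $U_n$ does not depend on $A$.

**Proposition 4.2.** *Let Assumption 1 hold. Let the observations have density $f_n\in\mathcal R(M)$, where $f_n$ converges in $L_1$, and put*
$$\tau_n=\sqrt2\,\|f_n\|_2\|K\|_2/n .$$
*There are numbers $\delta_n\to0$ and random variables $U_n$, with $U_n/\tau_n\to\mathcal N(0,1)$ in law, such that the following holds with probability tending to one. For all $A\in\mathcal C_n(\alpha/n)$ and all $x\in\mathbb R$, we have $\|A^\top A-I\|\le n^{-1/7}$ and*
$$T_A(\mathbf 0)\ge(1-\delta_n)\Delta(A)+U_n-\delta_n\tau_n,\tag{9}$$
$$m^{-N}\#\{\mathbf k:T_A(\mathbf k)\ge\tau_nx\}\le1-\Phi(x-\delta_n-\delta_n|x|)+n^{-c}.\tag{10}$$

Let $\Delta_n=\inf\{\Delta(A):\|A^\top A-I\|\le n^{-1/7}\}$. For levels $a=a_n\in[(\log n)^{-2},\alpha]$ we have $z_{a-n^{-c}}=z_a+o(1)$. Therefore (9) and (10) give
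$$\mathsf P\big(\mathrm{pv}_{s,h}(A)\le a\text{ for all }A\in\mathcal C_n(\alpha/n)\big)\ge\Phi\Big((1-o(1))\frac{\Delta_n}{\tau_n}-(1+o(1))z_a\Big)-o(1).\tag{11}$$

**Corollary 4.3.** *Under Assumption 1, the rejection probability of $\psi_{n,s,h}$ tends to $\alpha$ under every $P\in\mathcal H_0$ with a bounded density and finite third moments.*

**Proof.** By invariance we may assume that the density lies in some $\mathcal R(M)$. Combine (11), in which $\Delta_n\ge0$, with Proposition 4.1. $\square$

Any number of the components may be Gaussian in this corollary.

## 5 Consistency and minimax optimality

### 5.1 Arbitrary alternatives

**Proposition 5.1.** *Every $P\notin\mathcal H_0$ satisfies $\beta(P)>0$. Under such a $P$, each test accepts with probability at most*
$$\exp\Big(-\frac{n\beta(P)^2}{2(p+1)^2}\Big),$$
*provided that $n\beta(P)^2\ge C\log(n/\alpha)$ for $\psi_{n,s,h}$, and $n\beta(P)^2\ge C\log(2/\alpha)$ for $\psi_n^*$. Here $C$ depends only on $p$.*

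**Proof.** The first assertion is Lemma 2.1. Acceptance requires a nonempty confidence set $\mathcal C_n(a)$, and then the supremum in (2) is at least $\beta(P)-q_n(a)$. Apply (2) with $x=\beta(P)/(2p+2)$. $\square$

By the Borel–Cantelli lemma, under any fixed alternative both tests almost surely reject for all large $n$.

### 5.2 Sobolev alternatives

Fix $L,M>0$ and a function $f_0$, and define
$$\mathcal F(s,\rho)=\{f\in\mathcal R(M):\ |f-f_0|_s\le L,\ d(f)\ge\rho\},$$
$$\mathcal F^{\rm loc}(s,\rho)=\{f\in\mathcal F(s,\rho):\ \|f-f_0\|_2\le2\rho\}.$$
The upper bounds allow $f_0=0$, which gives the usual Sobolev ball. In the lower bounds, $f_0$ is a *regular null density*, by which we mean an ICM density in $\mathcal R(M')$ for some $M'<M$. Put
$$h(s,\rho)=\Big(\frac{p\,\rho^2}{(p+4s)L^2}\Big)^{1/(2s)},\qquad\lambda_n(s,\rho)=\kappa_s\,n\rho^{2}\Big(\frac\rho L\Big)^{p/(2s)},$$
where
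$$\kappa_s^2=\frac{(2\pi)^p(p+2s)\,p^{p/(2s)}}{V_p\,(p+4s)^{1+p/(2s)}} .$$

**Theorem 5.2.** *Fix $s>0$, $\lambda>0$ and $f_0\in H^s$. Define $\rho_n$ by $\lambda_n(s,\rho_n)=\lambda$, so that $\rho_n\asymp n^{-2s/(4s+p)}$. Let $\psi_n=\psi_{n,s,h(s,\rho_n)}$.*

*(i) The test $\psi_n$, which does not depend on $f_0$ or $M$, satisfies*
$$\liminf_{n\to\infty}\ \inf_{f\in\mathcal F(s,\rho_n)}\Big\{\mathsf E_f\psi_n-\Phi\Big(\frac\lambda{\|f\|_2}-z_\alpha\Big)\Big\}\ge0 .$$

*(ii) If $f_0$ is a regular null density, then any tests $\Psi_n$ with $\limsup_n\mathsf E_{f_0}\Psi_n\le\alpha$ satisfy*
$$\limsup_{n\to\infty}\ \inf_{f\in\mathcal F^{\rm loc}(s,\rho_n)}\mathsf E_f\Psi_n\le\Phi\Big(\frac\lambda{\|f_0\|_2}-z_\alpha\Big).$$

At a regular null density, the minimax power over $\mathcal F^{\rm loc}(s,\rho_n)$ therefore tends to $\Phi(\lambda/\|f_0\|_2-z_\alpha)$. The limit is the same whether the level is imposed on all of $\mathcal H_0$ or only at $f_0$. Since $\|f\|_2^2\le M$, letting $\lambda$ be large or small also shows that $n^{-2s/(4s+p)}$ is the minimax separation rate for $\mathcal F$.

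**Theorem 5.3.** *Fix $0<s_0<s_1$, $\theta>0$ and $f_0\in H^{s_1}$. Define $\rho_n(s)$ by $\lambda_n(s,\rho_n(s))=\theta\sqrt{2\log\log n}$. Let $\mathcal F_n$ and $\mathcal F_n^{\rm loc}$ be the unions over $s\in[s_0,s_1]$ of $\mathcal F(s,\rho_n(s))$ and of $\mathcal F^{\rm loc}(s,\rho_n(s))$, respectively.*

*(i) For every $\theta'<\theta$, the power of $\psi_n^*$ tends to one uniformly over $\{f\in\mathcal F_n:\|f\|_2\le\theta'\}$.*

*(ii) If $f_0$ is a regular null density and $\theta<\|f_0\|_2$, then any tests $\Psi_n$ satisfy*
$$\inf_{f\in\mathcal F_n^{\rm loc}}\mathsf E_f\Psi_n\le\mathsf E_{f_0}\Psi_n+o(1).$$

The local adaptive boundary is thus $\theta=\|f_0\|_2$. It is attained by a test whose only input besides the data is $\alpha$.

**Proof of parts (i).** Consider any sequences $s=s_n$, $\rho=\rho_n$ and $f_n\in\mathcal F(s,\rho)$ allowed by the statements. The bandwidth $h=h(s,\rho)\asymp(\lambda_n/n)^{2/(4s+p)}$ satisfies Assumption 1.

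The $f_n$ are uniformly bounded, tight, and bounded in a Sobolev space of positive order. By the Kolmogorov–Riesz theorem they are relatively compact in $L_2$ and $L_1$. Arguing along subsequences, we may assume that they converge, so that (11) applies.

Apply Lemma 3.1 to matrices that nearly attain $\Delta_n$, along any subsequence on which $\Delta_n\le\rho^2$. This gives
$$\Delta_n\ge\rho^2-(L^2+o(1))h^{2s}=\Big(\frac{4s}{p+4s}-o(1)\Big)\rho^2 .$$
By (4) and (5), it follows that
$$\Delta_n/\tau_n\ge(1-o(1))\,\lambda_n(s,\rho)/\|f_n\|_2 .\tag{12}$$
Theorem 5.2(i) now follows from (11) with $a=\alpha-\alpha/n$.

For Theorem 5.3(i), choose $(s',h')\in\mathcal G_n$ with $s\le s'\le s+1/r_n$ and $e^{-1/r_n}h\le h'\le h$. Then $w_{s'}(h't)\ge w_s(ht)$. Passing to $(s',h')$ thus does not decrease $\Delta_n$, and it multiplies $\tau_n$ by $1+o(1)$. So (12) remains true. For $a=\alpha/(2|\mathcal G_n|)$ we have $a=(\log n)^{-1+o(1)}$ and $z_a\sim\sqrt{2\log\log n}$. Since $\mathcal C_n(\alpha/2)\subset\mathcal C_n(\alpha/n)$ and $\theta/\theta'>1$, inequality (11) shows that the power tends to one. $\square$

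The lower bounds rest on the next lemma, which is proved in Appendix B. We write $\mathsf E_0$ for expectation under $f_0$.

**Lemma 5.4.** *Let $f_0\in H^{s_1}$ be a regular null density and let $\varepsilon>0$. Consider $s\in[s_0,s_1]$ and $\rho$ with $c\le\lambda_n(s,\rho)\le C\sqrt{\log\log n}$. For each such pair there are a prior on densities, a statistic $Q$ and a number $\sigma$ with the following properties, which hold uniformly as $n\to\infty$. Here $\Lambda$ denotes the likelihood ratio of the prior mixture with respect to $f_0^{\otimes n}$.*

*(a) The prior mass of $\mathcal F^{\rm loc}(s,\rho)$ tends to one.*

*(b) $\sigma\asymp\lambda_n(s,\rho)$ and $\sigma\le(1+\varepsilon)\lambda_n(s,\rho)/\|f_0\|_2$.*

*(c) Under $f_0$, the law of $Q/\sigma$ is within Kolmogorov distance $n^{-c}$ of $\mathcal N(0,1)$. Moreover $\mathsf E_0(\Lambda-\Lambda^\circ)^2\to0$, where*
$$\Lambda^\circ=e^{Q-\sigma^2/2}\,1\{|Q|\le\sqrt{\log n}\}.$$

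*(d) If two pairs satisfy $h(s,\rho)/h(s',\rho')\le1/\log n$, their likelihood ratios satisfy $\mathsf E_0\Lambda\Lambda'\le1+o(1)$.*

Note that $e^{2\sqrt{\log n}}=n^{o(1)}$. By integration by parts, the first two moments of $\Lambda^\circ$ over any interval of values of $Q$ can therefore be computed, up to $o(1)$, as if $Q$ were Gaussian.

**Proof of Theorem 5.2(ii).** Apply the lemma with $s_0=s_1=s$, and pass to a subsequence along which $\sigma$ converges. Denote the limit by $\sigma$ as well. By (c), $\Lambda$ is bounded in $L_2$ and converges in law to $\exp(\sigma\mathcal N(0,1)-\sigma^2/2)$. With $y=\exp(\sigma z_\alpha-\sigma^2/2)$,
$$\mathsf E_0\Psi_n\Lambda\le y\,\mathsf E_0\Psi_n+\mathsf E_0(\Lambda-y)_+\le\Phi(\sigma-z_\alpha)+o(1).$$
Now use (a) and (b), and let $\varepsilon\to0$. $\square$

**Proof of Theorem 5.3(ii).** Choose $\varepsilon$ such that $(1+2\varepsilon)(1+\varepsilon)^2\theta^2<\|f_0\|_2^2$. The bandwidth $h(s,\rho_n(s))=n^{-2/(4s+p)+o(1)}$ is continuous in $s$. We can thus select $J\asymp\log n/\log\log n$ values of $s$ whose bandwidths differ pairwise by a factor of at least $\log n$.

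Let $\Lambda_j,Q_j,\sigma_j$ be the corresponding objects of Lemma 5.4, and put $\bar\Lambda_j=\Lambda_j1\{Q_j\le(1+\varepsilon)\sigma_j^2\}$. By (b) and (c), uniformly in $j$,
$$\mathsf E_0\bar\Lambda_j=\Phi(\varepsilon\sigma_j)+o(1)\to1,\qquad\mathsf E_0\bar\Lambda_j^2\le Ce^{(1/2+\varepsilon)\sigma_j^2}=o(J).$$
Together with (d), this shows that $J^{-1}\sum_j\bar\Lambda_j\to1$ in $L_2$. The larger variable $J^{-1}\sum_j\Lambda_j$ has mean one, so it tends to $1$ in $L_1$. The assertion follows from (a). $\square$

## 6 Conclusions

The independent component model can be tested at a guaranteed level and with exponential consistency against all alternatives. Against regular Sobolev alternatives, neither the unknown sources nor the unknown and possibly unidentified mixing matrix reduce the asymptotic local minimax power.

The results have three limitations. The finite-sample size is bounded by $\alpha$ and is not claimed to equal it. The optimality statements concern fixed $p$, the class $\mathcal R(M)$ and the distance $d$. Finally, rejection requires a search over the whole confidence set, and a local optimizer would not preserve the level guarantee. Finding a fast test with the same properties remains open.

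## Appendix A. On the uniform asymptotic behavior of the statistics

### A.1 Two tools

Let $G$ be a bounded symmetric kernel and $B_1,\dots,B_N$ i.i.d. variables. Denote by $U^\circ[G]$ the degenerate term in the Hoeffding decomposition of the average of $G(B_b,B_{b'})$ over $b\ne b'$. We use the following consequence of the inequality of Giné, Latała and Zinn (2000); see also Giné and Nickl (2016, Section 3.4). For $x\ge1$, with probability at least $1-Ce^{-x}$,
$$|U^\circ[G]|\le C\Big(\frac{x}{N}(\mathsf EG^2)^{1/2}+\frac{x^{3/2}}{N^{3/2}}\sup_y\big(\mathsf EG(y,B_1)^2\big)^{1/2}+\frac{x^2}{N^2}\|G\|_\infty\Big),\tag{A.1}$$
where $C$ is universal.

The second tool is a quantitative form of the martingale argument of Hall (1984).

**Lemma A.1.** *Let $\xi_1,\dots,\xi_N$ be independent centered vectors in a real separable Hilbert space, with covariance operators $\Sigma_b$. Suppose that $\|\xi_b\|^2\le a$ and $\|\sum_b\Sigma_b\|_{\rm op}\le a$. If $S=\sum_{b\ne b'}\langle\xi_b,\xi_{b'}\rangle$ has variance $\sigma^2>0$, then*
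$$\sup_x|\mathsf P(S\le\sigma x)-\Phi(x)|\le C(a/\sigma)^{2/5}.$$

**Proof.** Put $S_b=\sum_{j<b}\xi_j$ and $R_b=\sum_{j>b}\Sigma_j$. Then $S$ is the sum of the martingale differences $d_b=2\langle\xi_b,S_b\rangle$, and $\sigma^2=4\sum_b\operatorname{tr}(R_b\Sigma_b)$. The sum of their conditional variances is
$$V=4\sum_b\langle\xi_b,R_b\xi_b\rangle+8\sum_b\langle\xi_b,R_bS_b\rangle .$$
The terms of the first sum are independent and lie in $[0,a^2]$. The terms of the second are orthogonal, with second moments at most $a^2\operatorname{tr}(R_b\Sigma_b)$. Hence $\operatorname{Var}V\le Ca^2\sigma^2$.

Given $\xi_b$, the variable $\langle\xi_b,S_b\rangle$ is a sum of independent centered terms bounded by $a$, with total variance $v\le a^2$. Its fourth moment is at most $3v^2+a^2v\le4a^2v$. Hence $\sum_b\mathsf Ed_b^4\le Ca^2\sigma^2$.

The theorem of Heyde and Brown (1970) bounds the Kolmogorov distance by $C\{\sigma^{-4}(\sum_b\mathsf Ed_b^4+\operatorname{Var}V)\}^{1/5}$, which gives the result. $\square$

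### A.2 Proof of Proposition 4.2

Write $x\prec y$ when $x\le(\log n)^Cy$. We have $m\asymp(\log n)^3$, $Nm\sim n$ and $\tau_n\asymp h^{-p/2}/n$. In particular, $n^{-1+c}\le\tau_n\le n^{-c}$. We say that a bound holds *with overwhelming probability* if a suitable choice of its constants makes its failure probability smaller than any prescribed power of $1/n$. Let $P_n$ be the law with density $f_n$.

*Step 1: localization.* By the von Bahr–Esseen inequality, the sample covariance matrix is $I+O_P(n^{-1/3})$. Hence $|a_\ell|^2=1+O_P(n^{-1/3})$, uniformly on $\mathcal C_n(\alpha/n)$. By (2), with probability tending to one, every matrix in this set satisfies $\beta(A,P_n)\le\epsilon:=C\sqrt{\log n/n}$. For $\ell\ne\ell'$, Hoeffding's covariance identity and the third-moment bound then give
$$|a_\ell^\top a_{\ell'}|\le\iint\min\{\epsilon,\,C|x|^{-3},\,C|y|^{-3}\}\,dx\,dy\le C\epsilon^{1/3}.$$
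So, with probability tending to one, $\mathcal C_n(\alpha/n)$ is contained in the deterministic set
$$\mathcal A_n=\{A:\ \|A^\top A-I\|\le n^{-1/7},\ \beta(A,P_n)\le n^{-1/3}\}.$$

Let $A_n\in\mathcal A_n$. Along subsequences, $A_n$ tends to an orthogonal matrix that unmixes the $L_1$ limit of $f_n$. The density of $A_nX$ and the product of its marginals then have the same limit in $L_1$, and also in $L_2$ because they are bounded. By (6), uniformly over $\mathcal A_n$,
$$\mathsf EK(Y_{1,j,k}-Y_{2,j',k'})^2\sim\|f_n\|_2^2\|K\|_2^2\qquad(k,k'\ne0).\tag{A.2}$$

In Steps 2 to 4 we fix $A\in\mathcal A_n$. All bounds are uniform in $A$.

*Step 2: moments.* Abbreviate $(j,k)$ to $i$. By the definition of $\mathcal R(M)$, any $p+1$ or fewer distinct entries $a_\ell^\top X_{b,j}$ have a joint density bounded by $C$. Together with Plancherel's identity, this gives, for all $y\in\mathbb R^p$ and $u\in\mathbb H$,
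$$\mathsf EK(Y_{1,i}-y)^2\le Ch^{-p},\qquad\mathsf E\langle e_{Y_{1,i}},u\rangle^2\le C\langle u,u\rangle.\tag{A.3}$$
We also claim that, whenever $(i_1,i_2)\ne(i_1',i_2')$,
$$\mathsf E\big|K(Y_{1,i_1}-Y_{2,i_2})\,K(Y_{1,i_1'}-Y_{2,i_2'})\big|\le h^{-p}n^{-c}.\tag{A.4}$$
By symmetry we may assume $i_1\ne i_1'$. The two vectors from block 1 then involve at least $p+1$ distinct entries. Split $K$ into its parts inside and outside the ball of radius $Rh$, with $R=h^{-1/(2p+2)}$. By (5) and the Cauchy–Schwarz inequality, the terms containing an outer part contribute at most $Ch^{-p}R^{-\gamma}$. Conditionally on block 2, the remaining term contributes at most $Ch^{-2p}(Rh)^{p+1}=Ch^{-p+1/2}$. This proves (A.4).

*Step 3: the observed statistic.* As a function of the blocks, $T_A(\mathbf 0)$ is a U-statistic with kernel $G_A=\langle D_{1,0},D_{2,0}\rangle$. Thus
$$T_A(\mathbf 0)=\Delta(A)+\frac2N\sum_b\langle D_{b,0}-D_A,D_A\rangle+U^\circ[G_A].$$
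By (A.3), the summands have variance at most $C\Delta(A)$. They are bounded by $Ch^{-p/2}\Delta(A)^{1/2}$. By Bernstein's inequality, with overwhelming probability, the modulus of the linear term is
$$\prec\Delta(A)^{1/2}(n^{-1/2}+\tau_n),$$
and is therefore at most $n^{-c}(\Delta(A)+\tau_n)$.

Let $G=m^{-2}\sum_{j,j'}K(X_{1,j}-X_{2,j'})$ and $U_n=U^\circ[G]$. The difference $G_A-G$ has two parts.

- The first is an average of values of $K(A\,\cdot)-K$. Since $w$ is radial and Hölder continuous, Plancherel's identity gives $\|K(A\,\cdot)-K\|_2^2\le h^{-p}n^{-c}$. The second moment of this part is thus at most $Ch^{-p}n^{-c}$.
- The second collects the terms $K(Y_{1,j,k}-Y_{2,j',k'})$ with $(k,k')\ne(0,0)$. By (1), their coefficients have absolute sum at most $4$ and sum of squares $O(m^{-3})$. By (A.3) and (A.4), its second moment is at most $Ch^{-p}m^{-3}$.

Hence $\mathsf E(G_A-G)^2\le Ch^{-p}m^{-3}$. The supremum of $|G_A-G|$ and its second moment given one block are both $O(h^{-p})$. Taking $x=C\log n$ in (A.1), we get with overwhelming probability
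$$|U^\circ[G_A]-U_n|\le C\tau_n\frac{\log n}{\sqrt m}+n^{-c}\tau_n=o(\tau_n).$$
This proves (9) for the fixed matrix $A$.

Since $\|K*f_n\|_2\le\|f_n\|_2$, the degenerate part of $K(X-X')$, for independent $X,X'$ with density $f_n$, has second moment $\mathsf EK(X-X')^2+O(1)$. So (6) gives $\operatorname{Var}U_n\sim\tau_n^2$. Apply Lemma A.1 to $\xi_b=m^{-1}\sum_je_{X_{b,j}}-\hat f_n$. We may take $a=C(n+h^{-p})$, and
$$\frac{n+h^{-p}}{N^2\tau_n}\prec\frac1{n\tau_n}+\tau_n\le n^{-c}.\tag{A.5}$$
Therefore $U_n/\tau_n\to\mathcal N(0,1)$ in law.

*Step 4: the randomization distribution.* Given the data, let the $k_b$ be independent and uniform on $\mathbb Z_m$. The vectors $\xi_b=D_{b,k_b}$ are then independent and centered, with $\langle\xi_b,\xi_b\rangle\le Ch^{-p}$. The conditional variance of $T_A(\mathbf k)$ is $2\bar J/(N(N-1))$, where $\bar J$ is the U-statistic with kernel
$$J=m^{-2}\sum_{k,k'}\langle D_{1,k},D_{2,k'}\rangle^2 .$$
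Expand the squares. The cross terms contribute $O(h^{-p}n^{-c})$ to $\mathsf EJ$, by (A.4). The other terms give $(m-1)^{-2}$ times the average of $\mathsf EK(Y_{1,i}-Y_{2,i'})^2$ over all $i,i'$. All but a fraction $O(1/m)$ of these are covered by (A.2), and the rest are bounded by (A.3). Thus
$$\mathsf EJ\sim m^{-2}\|f_n\|_2^2\|K\|_2^2 .$$

We have $0\le J\le Ch^{-2p}$. Given one block, $J$ has mean at most $Ch^{-p}$, and hence second moment at most $Ch^{-3p}$. Apply Hoeffding's inequality to the linear part of $\bar J$ and (A.1) to its degenerate part. With overwhelming probability,
$$|\bar J-\mathsf EJ|\prec h^{-p}(n^{-1/2}+\tau_n).$$
The conditional variance of $T_A(\mathbf k)$ is therefore $(1+o(1))\tau_n^2$.

Next, the Cauchy–Schwarz inequality gives $\langle D_{b,k},u\rangle^2\le\sum_i\langle e_{Y_{b,i}},u\rangle^2$. So $\|\sum_b\Sigma_b\|_{\rm op}$ is at most the norm of the Gram matrix $(K(Y_{b,i}-Y_{b',i'}))$. Because $w(t)\le Ce^{-|t|^2/2}$, this matrix is dominated, in the semidefinite order, by $C$ times the matrix in which $K$ is replaced by the $\mathcal N(0,h^2I)$ density.

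The norm of the latter matrix is at most its largest row sum. In a row belonging to block $b$, each block contributes at most $Cm^2h^{-p}$. Given block $b$, the contributions of the other blocks are independent, with means at most $Cm^2$. Bernstein's inequality and a union bound over the rows give $\|\sum_b\Sigma_b\|_{\rm op}\prec n+h^{-p}$ with overwhelming probability. Lemma A.1 and (A.5) now prove (10) for the fixed matrix $A$.

*Step 5: uniformity.* With probability tending to one, $\max_j|X_j|\le n$. The Lipschitz constant of $K$ is $O(h^{-p-1})=O(n^3)$. On this event, the functions $A\mapsto T_A(\mathbf k)$ are therefore Lipschitz with constant $Cn^4$, and so is $A\mapsto\Delta(A)$.

The set $\mathcal A_n$ contains an $n^{-6}$-net of cardinality at most $n^C$. The conclusions of Steps 3 and 4 hold simultaneously on this net with probability tending to one. Moving to the nearest point of the net changes each quantity by $O(n^{-2})=o(\tau_n)$, which is absorbed into $\delta_n$. $\square$

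## Appendix B. Least favorable priors

This appendix proves Lemma 5.4.

*Step 1: construction.* Choose $\eta\in(0,1)$ and a smooth compactly supported function $\chi$, with $0\le\chi\le1$, such that
$$(1+\eta)^{2+p/s_0}\frac{\|\chi^2f_0\|_2}{\|\chi f_0\|_2^2}<\frac{1+\varepsilon}{\|f_0\|_2}.\tag{B.1}$$
Put $F=\chi f_0$, $\bar\rho=(1+\eta)\rho$ and $\bar L=L/(1+\eta)$. Let $h$ and $\bar\lambda$ be the values of $h(s,\bar\rho)$ and $\lambda_n(s,\bar\rho)$ computed with $\bar L$ in place of $L$. Then
$$\rho\asymp h^s,\qquad\bar\lambda=(1+\eta)^{2+p/s}\lambda_n(s,\rho)\asymp n\rho^2h^{p/2}.$$

Let $\xi$ be a centered stationary Gaussian field with covariance function $\bar\rho^2K(x-y)/(\|F\|_2^2K(0))$. Its spectral density is proportional to $w(ht)$ and is $O(\rho^2h^p)$. Let $q$ be the orthogonal projection of $\xi$, in $L_2(F\,dx)$, on the polynomials of degree at most two. The coefficients of $q$ are centered Gaussian variables with variance $O(\rho^2h^p)$. Set
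$$\zeta=\chi(\xi-q),\qquad f=f_0(1+\zeta).$$

We have $\mathsf E(\xi(x)-\xi(y))^2\le C\rho^2\min(1,|x-y|^2/h^2)$. By Dudley's bound and Gaussian concentration, the event
$$\mathcal E=\{\sup|\zeta|\le C\rho\sqrt{\log n}\}$$
has probability at least $1-1/n$. On $\mathcal E$ we have $\sup|\zeta|\le n^{-c}$. There $f$ is a density with the same mean and covariance as $f_0$, and $f\in\mathcal R(M)$. The prior is the law of $f$ given $\mathcal E$.

Let $\Gamma(x,y)=\mathsf E\zeta(x)\zeta(y)$, regarded also as an operator on $L_2(f_0dx)$. We denote the inner product of that space by $(\cdot,\cdot)$. Then
$$\sup_x\Gamma(x,x)\le C\rho^2,\qquad\|\Gamma\|_{\rm op}\le C\rho^2h^p\le n^{-1-c}.\tag{B.2}$$
Define
$$Q=\sum_{i<j}\Gamma(X_i,X_j),\qquad\sigma^2=\binom n2\operatorname{tr}\Gamma^2 .$$
The operator $\Gamma$ differs from the covariance operator of $\chi\xi$ by an operator of bounded rank and norm $O(\rho^2h^p)$. This is negligible in Hilbert–Schmidt norm compared with $\rho^2h^{p/2}$. By (6) and (4),
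$$\sigma^2\sim\frac{n^2}2\,\frac{\bar\rho^4\|\chi^2f_0\|_2^2}{\|F\|_2^4}\,\frac{\|K\|_2^2}{K(0)^2}=\bar\lambda^2\,\frac{\|\chi^2f_0\|_2^2}{\|F\|_2^4}.$$
In view of (B.1), this proves (b).

*Step 2: smoothness.* The $H^{s_1}$ norm of $Fq$ is $o_P(\rho)$. In this step and the next we may therefore replace $f-f_0$ by $F\xi$.

Let $\nu$ be the image under $t\mapsto ht$ of the measure $(2\pi)^{-p}\bar\rho^{-2}|\widehat{F\xi}(t)|^2dt$. Its expectation is the convolution of the density $w/\int w$ with the image under $t\mapsto ht$ of the probability measure proportional to $|\hat F(t)|^2dt$. Hence $\mathsf E\nu$ is within $o(1)$ of $w/\int w$ in total variation, and
$$\mathsf E\int_{|t|>2}|t|^{2s}d\nu\le Ch^{2s}|F|_s^2\to0 .$$
The covariance operator of $F\xi$ on $L_2(dx)$ has trace $\bar\rho^2$ and norm $O(\rho^2h^p)$. For bounded $u$, the Gaussian quadratic form $\int u\,d\nu$ thus has variance at most $C\|u\|_\infty^2h^p$. Using (4), we obtain
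$$\|f-f_0\|_2=(1+o_P(1))\bar\rho,\qquad|f-f_0|_s=(1+o_P(1))\bar L .$$
For each fixed $\delta>0$, the same estimates applied to a finite net of directions give
$$\sup_{|e|=1}\nu\{t:|e^\top t|\le\delta\}\le C\delta+o_P(1).\tag{B.3}$$

*Step 3: distance from the whole model.* Suppose that $\|f-f_0\|_2\le2\rho$. Since $f_0$ is factorized, in computing $d(f)$ it suffices to consider factorized $g$ with $\|f-g\|_2\le2\rho$. These satisfy $\|g-f_0\|_2\le4\rho$.

Write $g$ with a unit-row matrix $A$, and let $\omega_\ell$ be the columns of $A^{-1}$. By (3), $|\omega_\ell|\le C$. Also $|\omega_\ell|\ge1$, because $a_\ell^\top\omega_\ell=1$.

Under the probability measure proportional to $|\hat g(t)|^2dt$, the variables $\omega_\ell^\top t$ are independent. Each event $E_\ell=\{|\omega_\ell^\top t|>\delta/h\}$ is contained in $\{|t|>c\delta/h\}$, where $\hat f_0$ has $L_2$ norm $o(h^s)=o(\rho)$. So each $E_\ell$ has probability $O(\rho^2)$, and $E_1\cap E_2$ has probability $O(\rho^4)$. It follows that $\hat g-\hat f_0$ has norm $o(\rho)$ on $E_1\cap E_2$, uniformly in $g$.

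The complement of $E_1\cap E_2$ is a union of two slabs of half-width at most $\delta/h$. By (B.3),
$$d(f)^2\ge(1-C\delta-o_P(1))\bar\rho^2 .$$
Taking $\delta$ small, and using Steps 1 and 2, proves (a).

*Step 4: second moments.* Let $\zeta'$ be an independent field of the same kind, possibly with different parameters. Since $1+(\zeta,\zeta')\ge0$ on the two conditioning events,
$$\mathsf E_0\Lambda\Lambda'\le(1-1/n)^{-2}\,\mathsf Ee^{n(\zeta,\zeta')}=(1-1/n)^{-2}\det(I-n^2\Gamma\Gamma')^{-1/2}.$$
By (B.2), $n^2\operatorname{tr}(\Gamma\Gamma')\le Cn^2\rho^2h^p\rho'^2\le C\bar\lambda\bar\lambda'(h/h')^{p/2}$. This tends to zero in the situation of (d), which proves (d). For equal parameters, (B.2) and $\sigma^2=O(\log\log n)$ give
$$\mathsf E_0\Lambda^2\le e^{\sigma^2}+o(1).\tag{B.4}$$

*Step 5: the law of $Q$.* Represent $\Gamma(x,y)$ as the inner product of vectors $y_x$ and $y_y$ in a Hilbert space; for instance, take for $y_x$ the Gaussian variable $\zeta(x)$. Under $f_0$, the vector $y_X$ is centered, and its covariance operator $\Sigma$ has the same nonzero eigenvalues as $\Gamma$. By (B.2), Lemma A.1 applies with $a\le n^{-c}$. This proves the first assertion of (c).

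Now fix a realization $\zeta$ in $\mathcal E$ and let $X$ have density $f_0(1+\zeta)$. The mean $\bar y$ of $y_X$ satisfies $\|\bar y\|^2=(\zeta,\Gamma\zeta)$. The second-moment operator of $y_X$ lies between $(1-n^{-c})\Sigma$ and $(1+n^{-c})\Sigma$. Consider the three terms of the Hoeffding decomposition of $Q$.

- The constant term is $\binom n2(\zeta,\Gamma\zeta)$. Under the Gaussian law of $\zeta$, it has mean $\sigma^2$ and variance at most $n^2\|\Gamma\|_{\rm op}^2\sigma^2$. It therefore equals $\sigma^2+O(n^{-c})$ outside a set of prior mass $O(n^{-c})$, which we discard.
- The linear term has variance at most $Cn^3\|\Gamma\|_{\rm op}\|\bar y\|^2=O(n^{-c})$.
- The degenerate term has variance $\sigma^2(1+O(n^{-c}))$. This holds because the Hilbert–Schmidt norm is monotone on positive operators and $\|\bar y\|^2=O(\sigma^2/n^2)$. Lemma A.1 applies to this term with $a\le n^{-c}$.

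Under the mixture, the law of $Q$ is thus within Kolmogorov distance $n^{-c}$ of $\mathcal N(\sigma^2,\sigma^2)$.

*Step 6: the likelihood ratio.* We conclude by matching second moments, in the manner of Janson (1995) and Moitra and Wein (2023). By Step 5 and integration by parts,
$$\mathsf E_0(\Lambda^\circ)^2\le e^{\sigma^2}+o(1),$$
$$\mathsf E_0\Lambda\Lambda^\circ=e^{\sigma^2}\,\mathsf P\big(|\mathcal N(2\sigma^2,\sigma^2)|\le\sqrt{\log n}\big)+o(1)=e^{\sigma^2}+o(1).$$
The last equality uses $\sigma^2=O(\log\log n)$. Together with (B.4), these relations give $\mathsf E_0(\Lambda-\Lambda^\circ)^2\to0$, which completes the proof of (c). $\square$
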